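# A SHORT PROOF OF PEROLD'S GENERALIZATION OF THE FRANK–WOLFE THEOREM

Claude

*Autonomous unpublished manuscript*

Perold defined a class of continuous functions, built recursively from concave and norm-coercive functions, that includes all quadratics. He proved that on a nonempty polyhedron each member of the class has a minimizer or is unbounded below on a halfline. We give a short self-contained proof, which eliminates one variable at a time and needs no structure theory of polyhedra. The same reduction shows that the class is closed under all affine substitutions, a question Perold left open.

*Key words:* Frank–Wolfe Theorem, Existence of Minimizers, Concave Functions, Elimination of Variables.

## 1. Introduction

Frank and Wolfe [3] proved in 1956 that a finite infimum of a quadratic function over a polyhedron is always attained. Blum and Oettli [1] later gave a direct proof. Eaves [2] added that an infimum of $-\infty$ can be detected on a single feasible halfline.

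Perold [8] extended both statements beyond quadratics. Write $\mathscr F$ for the class of continuous functions $f:\mathbf R^n\to\mathbf R$ ($n$ arbitrary) such that every nonempty polyhedron $C\subseteq\mathbf R^n$ contains a minimizer of $f$ over $C$ or a halfline on which $f$ is unbounded below. Perold introduced a class $\mathscr G$, recalled in Section 3, and proved that $\mathscr G\subset\mathscr F$.

His proof eliminates a whole block of concave variables at once. This requires a theory of pseudo-extreme points, a representation of polyhedra derived from the resolution theorem, and a version of the Hirsch–Hoffman theorem [4] on concave minimization. A fixed basis is then extracted along a minimizing sequence. We know of no other proof of the full theorem. Later extensions of the Frank–Wolfe theorem, such as [5] and [7], concern other objectives or feasible sets.

The proof below rests on the observation that eliminating a *single* concave variable already leaves a function in $\mathscr G$ (Lemma 4.2). Concave functions therefore have to be minimized only over intervals, whose endpoints can be read off the constraints. All the tools just listed become unnecessary. We use only the definition of concavity, compactness and the intermediate value theorem.

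Several ideas are borrowed. The plan of inducting by affine substitution is Perold's, and a similar block elimination for quadratics appears in [5, Section 3]. Lowering the dimension by moving points to the boundary along a fixed direction goes back, for quadratics, to [3]. Solving the constraints for one variable is the first step of Fourier–Motzkin elimination, and substituting the resulting bounds is standard in linear quantifier elimination [6]. Lemma 4.1 is essentially Theorem 4.8 of [8]. We reprove it by a compactness argument of the kind used to find a halfline in an unbounded closed convex set (cf. [9, Theorem 8.4]).

## 2. Notation and definitions

A *polyhedron* is the solution set of finitely many weak linear inequalities. A function $g:\mathbf R^n\to\mathbf R$ is *norm-coercive* if $|g(x)|\to\infty$ as $\|x\|\to\infty$.

A halfline $\{a+\lambda d:\lambda\ge0\}$, $d\ne0$, is called *falling* for $g$ if $g(a+\lambda d)\to-\infty$ as $\lambda\to\infty$.

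We allow $n=0$. The space $\mathbf R^0$ is a single point, and every function on it is concave.

## 3. The class $\mathscr G$ and some examples

**Definition 3.1** (Perold). Recursively in $n$, a continuous function $f:\mathbf R^n\to\mathbf R$ belongs to $\mathscr G$ if, for some nonsingular matrix $Q$, the function $g(x)=f(Qx)$ is of one of the following types:

(a) $g$ is norm-coercive;

(b) $g$ is concave;

(c) the variables split as $x=(u,v)\in\mathbf R^p\times\mathbf R^q$ with $p,q\ge1$, the function $g(u,\cdot)$ is concave for every $u$, and $u\mapsto g(u,L(u))$ belongs to $\mathscr G$ for every affine map $L:\mathbf R^p\to\mathbf R^q$.

This is Definition 3.1 of [8]. In the notation used there, the three types are the cases $\beta=\emptyset$, $\alpha=\emptyset$, and $\alpha,\beta\neq\emptyset$. A permutation of the variables has been absorbed into $Q$.

**Examples 3.2.** The first two examples come from [8].

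(i) Every quadratic function belongs to $\mathscr G$. If its Hessian $D$ is positive definite, it is of type (a). Otherwise take a nonsingular $Q$ whose last column $d$ satisfies $d^{\mathrm T}Dd\le0$. Then $g$ is concave in its last variable. It is of type (b) if $n=1$, and by induction it is of type (c) with $q=1$ if $n>1$.

(ii) The function $\|u\|^4-\|v\|^2$ is of type (c), since every affine substitution $v=L(u)$ makes it norm-coercive.

(iii) The function $\sin x$ attains its infimum on every nonempty closed interval, bounded or not. It is neither concave nor norm-coercive, so it lies in $\mathscr F\setminus\mathscr G$.

## 4. Preliminary results

**Lemma 4.1.** *Let $g:\mathbf R^n\to\mathbf R$ be continuous and norm-coercive. Let $C$ be a nonempty closed convex set containing no falling halfline for $g$. Then $g$ attains its infimum on $C$.*

**Proof.** Translate so that $0\in C$, and choose $r>0$ with $g(x)\ne0$ for $\|x\|\ge r$. For $t\ge r$ consider the compact sets
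$$D_t=\{d:\ \|d\|=1,\ td\in C,\ g(td)\le0\}.$$
They shrink as $t$ grows, because $C$ is convex and $t\mapsto g(td)$ cannot change sign on $[r,\infty)$. A point $d$ common to all of them would give a falling halfline in $C$, since then $g(td)=-|g(td)|\to-\infty$. Hence $D_t$ is empty for all large $t$, that is, $g>0$ on $C$ outside some ball. By norm-coercivity, $\{x\in C:g(x)\le g(0)\}$ is compact. A minimizer of $g$ on this set is a minimizer on $C$. ∎

**Lemma 4.2.** *Let $g:\mathbf R^n\to\mathbf R$, $n\ge1$, be continuous and of type* (b) *or* (c). *For every affine function $\ell:\mathbf R^{n-1}\to\mathbf R$, the function $g_\ell(z)=g(z,\ell(z))$ belongs to $\mathscr G$.*

**Proof.** Clearly $g_\ell$ is continuous. For type (b) it is concave, and for type (c) with $q=1$ the assertion is part of the definition.

For type (c) with $q\ge2$, write $z=(u,w)\in\mathbf R^p\times\mathbf R^{q-1}$. Then $g_\ell(u,\cdot)$ is concave, being $g(u,\cdot)$ composed with an affine map. For every affine $M:\mathbf R^p\to\mathbf R^{q-1}$,
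$$g_\ell(u,M(u))=g(u,L(u)),\qquad\text{where } L(u)=\bigl(M(u),\ \ell(u,M(u))\bigr).$$
Since $L$ is affine, this function of $u$ belongs to $\mathscr G$. Thus $g_\ell$ is of type (c). ∎

## 5. Proof of the main result: $\mathscr G\subset\mathscr F$

**Theorem 5.1** (Perold). *Let $f:\mathbf R^n\to\mathbf R$ belong to $\mathscr G$, and let $C\subseteq\mathbf R^n$ be a nonempty polyhedron. Then $f$ attains its infimum on $C$, or $f$ tends to $-\infty$ along a halfline in $C$. In particular, $\mathscr G\subset\mathscr F$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Replace $f$ and $C$ by $g$ and $Q^{-1}C$, with $g$ and $Q$ as in Definition 3.1. Suppose that $C$ contains no falling halfline for $g$. We must find a minimizer. For type (a), Lemma 4.1 provides one.

For types (b) and (c), write $x=(z,t)\in\mathbf R^{n-1}\times\mathbf R$, so that $g$ is concave in $t$. Each constraint of $C$ that involves $t$ can be written as $t\le\ell_i(z)$ or $t\ge\ell_i(z)$ with $\ell_i$ affine. Number these constraints $1,\dots,m$ (possibly $m=0$), and put $\ell_0=0$. For $0\le i\le m$ let
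$$g_i(z)=g(z,\ell_i(z)),\qquad C_i=\{z:(z,\ell_i(z))\in C\}.$$
We claim that
$$\text{for every }(z,t)\in C\text{ there is an }i\text{ with }z\in C_i\text{ and }g_i(z)\le g(z,t).\tag{1}$$

To see this, let $J$ be the intersection of $\{s:(z,s)\in C\}$ with $[0,\infty)$ if $t\ge0$, and with $(-\infty,0]$ if $t<0$. Then $J$ is a closed segment or halfline containing $t$, and its endpoints are among $\ell_0(z),\dots,\ell_m(z)$. If $J$ is a segment (possibly a point), concavity gives an endpoint $a$ with $g(z,a)\le g(z,t)$. If $J$ is a halfline, its endpoint $a$ satisfies the same inequality. Otherwise concavity would give, for $\lambda\ge1$,
$$g\bigl(z,a+\lambda(t-a)\bigr)\le g(z,a)+\lambda\bigl(g(z,t)-g(z,a)\bigr)\to-\infty\qquad(\lambda\to\infty),$$
and $\{z\}\times J$ would be a falling halfline in $C$. This proves (1).

Each $C_i$ is a polyhedron in $\mathbf R^{n-1}$, and $g_i\in\mathscr G$ by Lemma 4.2. There is no falling halfline for $g_i$ in $C_i$, since $z\mapsto(z,\ell_i(z))$ would carry it to one for $g$ in $C$. By induction, $g_i$ has a minimum on $C_i$ whenever $C_i\ne\emptyset$, and by (1) some $C_i$ is nonempty. The least of these finitely many minima is a value of $g$ on $C$. By (1), it is the minimum of $g$ on $C$. ∎

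Example 3.2(iii) shows that the inclusion is strict. Example 3.2(i) recovers the theorems of Frank and Wolfe and of Eaves.

## 6. Concluding remarks

(i) Perold notes in [8, Section 6(iv)] that $\mathscr G\subset\mathscr F$ remains true when type (a) is replaced by membership in any prescribed subclass of $\mathscr F$. Our proof covers this version too. Call a halfline falling whenever the function is unbounded below on it. The conclusion needed from Lemma 4.1 then holds by hypothesis, and the rest of the argument is unchanged.

(ii) In [8, Section 6(iii)] it is observed that $\mathscr G$ is preserved by surjective affine substitutions, and the general case is left open. Lemma 4.2 settles it.

**Proposition 6.1.** *If $f:\mathbf R^n\to\mathbf R$ belongs to $\mathscr G$ and $T(y)=By+c$ is any affine map from $\mathbf R^k$ to $\mathbf R^n$, then $h=f\circ T$ belongs to $\mathscr G$.*

**Proof.** We use induction on $n+k$. If $n=0$ or $k=0$, then $h$ is constant and hence concave. Let $n,k\ge1$, and replace $f$ and $T$ by $g$ and $Q^{-1}T$.

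Suppose first that $h$ is concave on all lines parallel to some $d\ne0$. Change variables linearly so that $d$ is the last unit vector. If $k=1$, then $h$ is of type (b). If $k>1$, substituting an affine function of the other variables for the last one gives $g$ composed with an affine map on $\mathbf R^{k-1}$. This belongs to $\mathscr G$ by induction, so $h$ is of type (c) with $q=1$.

Now suppose there is no such $d$. Then $B$ is injective, since $h$ is constant in the directions of $\ker B$. So if $g$ is of type (a), $h$ is norm-coercive.

If $g$ is of type (b) or (c), it is concave in the direction of the last unit vector $e_n$, and therefore $Bd=e_n$ has no solution. Hence there is a vector $a$ with $a^{\mathrm T}B=0$ and $a_n=1$. The range of $T$ lies in the hyperplane $a^{\mathrm T}x=a^{\mathrm T}c$, which is the graph of an affine function $\ell:\mathbf R^{n-1}\to\mathbf R$. Thus $h=g_\ell\circ T'$, where $T'$ consists of the first $n-1$ components of $T$. Lemma 4.2 and the induction hypothesis give $h\in\mathscr G$. ∎
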